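\documentclass[10pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=0.92in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\inte}{\operatorname{int}}

\title{\textsf{On $c$-potentiability for costs with closed domain:\\ dimension thresholds and undecidability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For costs that take the value $+\infty$, the natural substitute for cyclic monotonicity in Rockafellar's theorem is $c$-path boundedness. Bartz, Bauschke and Gao showed that it characterizes the sets with a $c$-potential when the cost is continuous on an open domain. We show that on closed domains the answer depends on the dimension. Consider compact sets and the quadratic cost on $\RR^d$ under the constraint $x\le y$. If $d\le2$, then $c$-path boundedness is necessary and sufficient. If $d=3$, then it is insufficient, but a sequential version of it is necessary and sufficient. If $d\ge4$, then there is an explicit compact $c$-path bounded set for which the existence of a $c$-potential can be neither proved nor refuted in ZFC. We also characterize the Borel sets with a $c$-potential for the Lorentzian costs of every globally hyperbolic spacetime and for the relativistic heat cost.
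\end{abstract}

\section{Introduction}

Duality in optimal transport rests on a statement about sets. Rockafellar \cite{Rock} proved that the cyclically monotone sets are the subsets of subdifferentials of convex functions, and Rochet \cite{Rochet} and R\"uschendorf \cite{Rusch} carried this over to all real-valued costs. If some transports are forbidden, then $c$-cyclic monotonicity is too weak. Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} proposed $c$-path boundedness as its replacement. This condition is necessary for the existence of a potential, but it is not always sufficient \cite{ASWfix}. Bartz, Bauschke and Gao \cite[Question Q1]{BBG} asked which assumptions make it sufficient, and they settled the case of continuous costs with open domain.

Causality, speed limits and monotonicity constraints all lead to \emph{closed} domains. In this paper, we study the question for such costs. We obtain complete characterizations in several cases, and we show that in another equally simple case the existence of a potential is undecidable. As in \cite{ASW,BBG}, potentials need not be measurable, and they must serve at every point of the given set.

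Throughout, $X$ and $Y$ are nonempty sets,
\[
\boxed{\;c\colon X\times Y\to\RR\cup\{+\infty\},\qquad D:=\{c<+\infty\},\qquad \varnothing\ne G\subseteq D,\;}
\]
and $P_X(G)$, $P_Y(G)$ are the projections of $G$. We write $z=(x,y)$, $z'=(x',y')$, $z_k=(x_k,y_k)$. A subset of a Polish space is \emph{analytic} if it is a continuous image of a Polish space, and \emph{coanalytic} if its complement is analytic. Borel sets have both properties \cite{Kechris}.

\begin{definition}[paths and $c$-path boundedness]
A \emph{step} $z\to z'$ is a pair of points of $G$ with $(x',y)\in D$. Its \emph{weight} is $c(x,y)-c(x',y)$. A \emph{path} is a finite sequence $z_1\to\dots\to z_{N+1}$, and its weight is the sum of the weights of its steps. The \emph{maximal inner variation} $F(z,z')$ is the supremum of the weights of the paths from $z$ to $z'$, where $\sup\varnothing=-\infty$. The set $G$ is \emph{$c$-path bounded} if $F<+\infty$ on $G\times G$.
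\end{definition}

Note that $z\to z$ is a step of weight $0$. If $G$ is $c$-path bounded, then concatenation gives
\begin{equation}\label{e:tri}
F(z,z')+F(z',z'')\le F(z,z'').
\end{equation}

\begin{definition}[$c$-potentiability]
A \emph{$c$-potential} of $G$ is a function of the form $\psi(x)=\inf\{c(x,y)-\varphi(y)\mid (x,y)\in D\}$, where $\varphi\colon Y\to[-\infty,+\infty]$, such that $\psi(x)\in\RR$ and $c(x,y)-c(x',y)\le\psi(x)-\psi(x')$ for all $(x,y)\in G$ and $x'\in X$. If one exists, then $G$ is \emph{$c$-potentiable}.
\end{definition}

\begin{fact}[$c$-antiderivatives]\label{f:anti}
The set $G$ is $c$-potentiable if and only if it has a \emph{$c$-antiderivative}, i.e., a function $f\colon G\to\RR$ such that every step $z\to z'$ has weight at most $f(z)-f(z')$. In this case $F(z,z')\le f(z)-f(z')$.
\end{fact}
\begin{proof}
See \cite[Theorem~3.1]{ASW} and \cite[Remark~2.5]{BBG}.
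\end{proof}

\begin{fact}[Artstein-Avidan et al.; Bartz et al.]\label{f:known}
A $c$-path bounded set $G$ is $c$-potentiable in each of the following cases:
\begin{enumerate}[(i)]
\item $G$ is countable;
\item there is a path from each point of $G$ to every other;
\item $X$ and $Y$ are separable metric spaces, $D$ is open, and $c|_D$ is continuous.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite{ASWfix} and \cite[Corollary~1.15 and Theorem~4.11]{BBG}. For (ii), see also \cite{BGMS}.
\end{proof}

The known counterexample \cite{ASWfix}, \cite[Example~2.11]{BBG} consists of points $h_j$, $j\in\NN$, and points $z_s$, $s\in\RR^\NN$, with $F(z_s,h_j)=s_j$. Whatever values $f(h_j)$ we choose, some sequence $s$ grows too fast for $f(z_s)$ to be finite. The next definition excludes exactly this phenomenon and its mirror image.

\begin{definition}[sequential $c$-path boundedness]
A function $H\colon A\times B\to[-\infty,+\infty]$ is \emph{dominated} if there are $a\colon A\to\RR$ and $b\colon B\to\RR$ with $H(\alpha,\beta)\le a(\alpha)+b(\beta)$ everywhere. It is \emph{countably dominated} if its restrictions to $A_0\times B$ and $A\times B_0$ are dominated for all countable $A_0\subseteq A$ and $B_0\subseteq B$. We call $G$ \emph{sequentially $c$-path bounded} if $F$ is countably dominated.
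\end{definition}

By Fact~\ref{f:anti},
\begin{equation}\label{e:chain}
\text{$c$-potentiable}\;\Rightarrow\;\text{sequentially $c$-path bounded}\;\Rightarrow\;\text{$c$-path bounded}.
\end{equation}

\begin{example}[three costs with closed domain]\label{ex:costs}\
\begin{enumerate}[(i)]
\item Order $X=Y=\RR^d$ coordinatewise. The \emph{ordered quadratic cost} is
\[
c_d(x,y):=\begin{cases}\tfrac12\|x-y\|^2,&\text{if $x\le y$;}\\+\infty,&\text{otherwise.}\end{cases}
\]
See \cite{JS} for the quadratic cost under convex constraints, and \cite{NW} for the constraint $x\le y$ on $\RR$.
\item Let $X=Y$ be a globally hyperbolic spacetime with time separation $\ell$, and let $0<\vartheta\le1$. The \emph{Lorentzian cost} is $-\ell(x,y)^\vartheta$ if $y$ is in the causal future of $x$, and $+\infty$ otherwise \cite{KS,McCann}.
\item The \emph{relativistic heat cost} on $\RR^d$ is $-\sqrt{1-\|x-y\|^2}$ if $\|x-y\|\le1$, and $+\infty$ otherwise \cite{BP,Brenier}.
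\end{enumerate}
\end{example}

For (ii) and (iii), potentials of optimal plans were obtained in \cite{BP,KS} under assumptions on the marginals, such as strict timelikeness and connected support. Our main results determine when the implications in \eqref{e:chain} can be reversed.

\begin{itemize}
\item[\textbf{R1:}] \emph{For $c=c_d$ with $d\le2$, every bounded $c$-path bounded set is $c$-potentiable. For $d\ge3$, this fails even for compact sets. The same threshold holds for the Lorentzian costs on $d$-dimensional Minkowski spacetime.}
\end{itemize}
The positive part of \textbf{R1} (see Theorem~\ref{t:plane} and Corollary~\ref{c:threshold}) holds for every continuous cost on the domain $\{x\le y\}$.

\begin{itemize}
\item[\textbf{R2:}] \emph{Let $c$ be $c_3$, or a Lorentzian cost or the relativistic heat cost in any dimension. Then an analytic set is $c$-potentiable if and only if it is sequentially $c$-path bounded.}
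\end{itemize}
Thus (see Theorems~\ref{t:lorentz} and~\ref{t:three}), for these costs the counterexample of \cite{ASWfix} is the only obstruction.

\begin{itemize}
\item[\textbf{R3:}] \emph{Let $c=c_d$ with $d\ge4$. For every coanalytic set $Z\subseteq\{0,1\}^\NN$, there is a compact, sequentially $c$-path bounded set that is $c$-potentiable if and only if $Z$ is countable. For one explicit such set, $c$-potentiability is independent of ZFC.}
\end{itemize}
The result \textbf{R3} (see Theorem~\ref{t:main} and Corollary~\ref{c:ind}) is the central one. It implies that, already for $c_4$ and compact sets, $c$-potentiability is not provably equivalent to any condition that is invariant under forcing, as $c$-cyclic monotonicity and $c$-path boundedness are. The dimension four is optimal (Remark~\ref{r:abs}).

Section~\ref{s:aux} collects tools for dominating $F$. We prove \textbf{R1}, \textbf{R2} and \textbf{R3} in Sections~\ref{s:plane}, \ref{s:seq} and~\ref{s:four}, respectively. Section~\ref{s:future} lists open problems.

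\section{Auxiliary results}\label{s:aux}

\subsection{Dominated functions}

We begin by adapting the induction in \cite[Proposition~2.10]{BBG}, adding a whole block of points at each stage.

\begin{lemma}\label{l:dom}
If $F$ is dominated, then $G$ is $c$-potentiable.
\end{lemma}
\begin{proof}
Let $a,b$ dominate $F$. Set $G_{-1}:=\varnothing$ and $G_n:=\{\max(a,b)\le n\}$ for $n\in\NN$. Suppose that $f_n\colon G_n\to[-M,M]$ satisfies $F(z,z')\le f_n(z)-f_n(z')$ on $G_n\times G_n$. Extend $f_n$ to a function $g$ on $G_{n+1}$ by the value $-M-2n-2$, and set
\[
f_{n+1}(z):=\sup_{z'\in G_{n+1}}\big(F(z,z')+g(z')\big)\qquad(z\in G_{n+1}).
\]
Then $g\le f_{n+1}\le M+2n+2$, and \eqref{e:tri} gives $F(z,z')\le f_{n+1}(z)-f_{n+1}(z')$ on $G_{n+1}\times G_{n+1}$. If $z\in G_n$, then every term of the supremum is at most $f_n(z)$. So $f_{n+1}$ extends $f_n$, and the union of these functions is a $c$-antiderivative.
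\end{proof}

The next lemma is the classical argument that separates two countably generated orthogonal ideals.

\begin{lemma}\label{l:two}
Let $H\colon A\times B\to[-\infty,+\infty]$, where $A=\bigcup_{n\in\NN}A_n$ and $B=\bigcup_{n\in\NN}B_n$. If $H$ is bounded above on each set $A_n\times\{\beta\}$ and on each set $\{\alpha\}\times B_n$, then $H$ is dominated.
\end{lemma}
\begin{proof}
We may assume that both covers are partitions. For $\alpha\in A_n$, let $a(\alpha)\ge0$ bound $H(\alpha,\cdot)$ on $B_0\cup\dots\cup B_n$. Define $b$ symmetrically. On $A_n\times B_m$ we have $H\le a$ if $m\le n$, and $H\le b$ otherwise.
\end{proof}

\subsection{Paths through gates}

The following Baire category argument is of the type used in \cite{Kechris77,Tod}.

\begin{lemma}\label{l:baire}
Let $G$ and $A_n,B_n\subseteq G$ be analytic, let $t_n\in\RR$ for $n\in\NN$, and set
$H(z,z'):=\sup\{t_n\mid z\in A_n,\ z'\in B_n\}$. If $H$ is countably dominated, then it is dominated.
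\end{lemma}
\begin{proof}
The set of all $(z,S)\in G\times2^\NN$ such that $z\in A_n$ for every $n\in S$ is analytic. So it is the range of a continuous map $p\mapsto(z_p,S_p)$ on $\NN^\NN$. Set
\[
k(p,z'):=\sup\{t_n\mid n\in S_p,\ z'\in B_n\}\le H(z_p,z').
\]
Then $k(\cdot,z')$ is lower semicontinuous, and every $H(z,\cdot)$ equals some $k(p,\cdot)$. Call $P\subseteq\NN^\NN$ \emph{tame} if every $k(\cdot,z')$ is bounded above on $P$. Let $O$ be the union of the open sets that are covered by countably many tame sets. By the Lindel\"of property, $O$ has such a cover.

Suppose that $C:=\NN^\NN\smallsetminus O\ne\varnothing$, and let $(O_j)_{j\in\NN}$ be a base of nonempty relatively open subsets of $C$. No $O_j$ is tame, so some $k(\cdot,h_j)$ is unbounded above on $O_j$. By assumption, there are real numbers $a(z)$ and $b_j$ with $H(z,h_j)\le a(z)+b_j$. Hence the closed sets $\{p\in C\mid(\forall j)\ k(p,h_j)\le N+b_j\}$, $N\in\NN$, cover $C$. By Baire's theorem, one of them contains some $O_j$, which is absurd.

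Thus $O=\NN^\NN$, and $G$ is a countable union of sets on which every $H(\cdot,z')$ is bounded above. The same holds with the variables exchanged, so Lemma~\ref{l:two} applies.
\end{proof}

Let $X$ and $Y$ be Polish. A \emph{gate} is a product $U\times V$ of Borel sets on which $m\le c\le m+1$ for some $m\in\RR$. A path \emph{passes through} it if $(x_{k+1},y_k)\in U\times V$ for some $k$.

\begin{proposition}\label{p:gates}
Suppose that $X,Y$ are Polish, $c$ is Borel, and $G$ is analytic and sequentially $c$-path bounded. Given countably many gates, there are $a,b\colon G\to\RR$ such that every path from $z$ to $z'$ that passes through one of them has weight at most $a(z)+b(z')$.
\end{proposition}
\begin{proof}
Let the gates be $U_i\times V_i$, with constants $m_i$. For $s,t\in\QQ$, set
\begin{align*}
A_{i,s}&:=\{z\in G\mid F(z,w)+c(w)-m_i>s\text{ for some }w\in G\cap(X\times V_i)\},\\
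B_{i,t}&:=\{z'\in G\mid F(w',z')>t\text{ for some }w'\in G\cap(U_i\times Y)\}.
\end{align*}
These are countable unions of projections of analytic sets of paths, so they are analytic. Let $H(z,z')$ be the supremum of $s+t$ over all $(i,s,t)$ with $(z,z')\in A_{i,s}\times B_{i,t}$. For $w,w'$ as above, $w\to w'$ is a step whose weight lies between $c(w)-m_i-1$ and $c(w)-m_i$. Hence $H\le F+1$, and each path in question has weight at most $H(z,z')$. Now apply Lemma~\ref{l:baire}.
\end{proof}

\section{$c$-path boundedness in dimensions two and three}\label{s:plane}

We denote the coordinates of $p\in\RR^d$ by $p^1,\dots,p^d$.

\subsection{$c$-antiderivatives in the ordered plane}

\begin{theorem}\label{t:plane}
Let $X=Y=\RR^d$ with $d\le2$, and let $D=\{x\le y\}$. Suppose that $c$ is bounded on $D\cap(P_X(G)\times P_Y(G))$. Then $G$ is $c$-potentiable if and only if it is $c$-path bounded.
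\end{theorem}
\begin{proof}
Let $G$ be $c$-path bounded. Adding a zero coordinate if necessary, we assume that $d=2$. Choose $M$ such that all steps have weights in $[-M,M]$. Call $A\subseteq G$ \emph{forward bounded} if every $F(\cdot,z')$ is bounded above on $A$.

It suffices to cover $G$ by countably many forward bounded sets. Indeed, the map $(x,y)\mapsto(-y,-x)$, together with the cost $c(-y,-x)$, preserves the hypotheses. It reverses each path from $z$ to $z'$ and changes its weight by $c(z')-c(z)$. So the same assertion provides the second cover in Lemma~\ref{l:two}, and Lemma~\ref{l:dom} applies. Write $p<q$ if $p\le q$ and $p\ne q$.

\textbf{Step 1: Every $T\subseteq\RR^2$ has a countable subset $T_0$ such that $p<q\in T$ implies $p\le q'$ for some $q'\in T_0$.}
For each $s\in\QQ$, put into $T_0$ countably many points of $\{q\in T\mid q^2\ge s\}$ whose first coordinates are cofinal among those of this set. Do the same with the coordinates exchanged. If $p<q$, then one of the intervals $[p^i,q^i]$ contains a rational number, and the claim follows. The statement for the reversed order holds as well.

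\textbf{Step 2: Reduction to an antichain.}
For $w\in G$, the set $\{z\mid w\to z\}$ is forward bounded, because $F(z,z')\le F(w,z')+M$ on it. By Step~1, countably many such sets cover all $(x,y)\in G$ for which $x<q$ for some $q\in P_Y(G)$. The remaining points have the form $(p,p)$ with $p$ maximal in $P_Y(G)$. Let $P$ be the set of these $p$, and identify $p$ with $(p,p)$. The elements of $P$ are pairwise incomparable.

If $p\in P$ is minimal in $P_X(G)$, then the only step out of $p$ is $p\to p$. These points form a forward bounded set. By Step~1 for the reversed order, the rest of $P$ is covered by countably many sets
\[
P_{h,n}:=\{p\in P\mid x_h\le p,\ F(p,h)\le n\},\qquad h=(x_h,y_h)\in G,\ n\in\NN.
\]
Each of these is a countable union of sets $A=\{p\in P_{h,n}\mid l^1\le p^1\le r^1\}$ with $l,r\in P_{h,n}$.

\textbf{Step 3: Such a set $A$ is forward bounded.}
Set $m:=(l^1,r^2)$, so that $x_h\le m\le p$ for $p\in A$. Take a path $z_1\to\dots\to z_{N+1}$ from $p\in A$ to $z'$, and let $k$ be the last index with $x_k\ge m$. Since $y_k\ge m\ge x_h$, there is a step $z_k\to h$. Hence $z_1\to\dots\to z_k$ has weight at most $n+M$.

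Suppose that $k\le N$. As $y_k\ge m$ and $l,r$ are maximal in $P_Y(G)$, we have $x_{k+1}\le y_k\le(r^1,l^2)$. Since $x_{k+1}\not\ge m$, it follows that $x_{k+1}\le l$ or $x_{k+1}\le r$. So $l\to z_{k+1}$ or $r\to z_{k+1}$. In all cases, the whole path has weight at most $n+3M+\max\{0,F(l,z'),F(r,z')\}$, which does not depend on $p$.
\end{proof}

\subsection{A compact counterexample in dimension three}

\begin{proposition}\label{p:counter}
Let $c$ be $c_3$ or a Lorentzian cost on three-dimensional Minkowski spacetime. Then there is a compact $c$-path bounded set that is not $c$-potentiable.
\end{proposition}
\begin{proof}
In both cases, $c(x,y)=h(y-x)$ for $y-x$ in a closed cone $K$, and we write $x\le y$ for $y-x\in K$. We use the following data, where $\alpha\in[0,1]$:
\[
\begin{array}{l|ccccc}
&K&\mathbf u&\mathbf e&\mathbf t&p_\alpha\\\hline
\text{quadratic}&\RR^3_+&(1,-1,-1)&(0,0,1)&(1,1,1)&(\alpha,2,-\alpha)\\
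\text{Lorentzian}&\{v^1\ge\|(v^2,v^3)\|\}&(0,0,1)&(1,1,0)&(2,0,0)&(\frac12,-\frac12,\alpha)
\end{array}
\]
Say that $[s,\lambda,\varepsilon]:=s\mathbf u+\lambda\mathbf e-\varepsilon\mathbf t$ has \emph{depth} $\varepsilon$ and \emph{time} $\lambda-2\varepsilon$. Direct computation shows that $\mathbf t\in\inte K$ and:
\begin{enumerate}[(a)]
\item If $x\le y$, then $x$ has at least the depth and at most the time of $y$. If the depths agree, then $y-x\in\RR_+\mathbf e$.
\item The points $p_\alpha$ are pairwise incomparable. They have negative depth and time at most $\frac12$.
\item For $s\in[0,1]$, the relation $[s,\lambda,0]\le p_\alpha$ means $0\le\alpha-s\le-\lambda$ in the quadratic case, and $(\alpha-s)^2\le-2\lambda$ in the Lorentzian case.
\end{enumerate}

\textbf{Step 1: Heavy paths in small regions.}
Let $\delta>0$, $n\ge1$ and $\eta:=\delta/(2n)$. For $0\le j\le2n$, let $z_j$ be $([0,-\delta,j\eta],[0,\delta,j\eta])$ if $j$ is even, and $([0,0,j\eta],[0,0,j\eta])$ if $j$ is odd. This is a path of weight
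\[
n\big(h(2\delta\mathbf e)+h(0)-2h(\delta\mathbf e+\eta\mathbf t)\big).
\]
As $n\to\infty$, the weight is $n(\delta^2-o(1))$ in the quadratic case. In the Lorentzian case it is at least $2n(2\delta^2/n)^{\vartheta/2}$; compare \cite[Section~3.1]{KS}. Call the translates of these paths \emph{zigzags}. Every nonempty open subset of $\RR^3$ contains zigzags of arbitrarily large weight. The two points of each pair $z_j$ have the same depth, which we call the depth of the pair.

\textbf{Step 2: The construction.}
Enumerate $\QQ\cap\left]0,1\right[$ injectively as $(q_m)_{m\ge1}$. Set $\lambda_m:=1+2^{-m}$ and $o_m:=[q_m,\lambda_m,2^{-m-4}]$. For each $m$, choose pairwise disjoint open intervals $J_{m,k}\subseteq[0,1]$, $k\ge1$, that converge to $q_m$ and satisfy $[s,\lambda_m,0]\in o_m+\inte K$ for $s\in J_{m,k}$. Choose irrational numbers $s_{m,k}\in J_{m,k}$, all distinct. By (c), there is $\rho_{m,k}\in\left]0,2^{-m-k}\right[$ such that
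\[
I_{m,k}:=\{\alpha\mid[s_{m,k},-\rho_{m,k},0]\le p_\alpha\}
\]
is a nondegenerate interval contained in $J_{m,k}$. We refer to $([s,\lambda,0],[s,\mu,0])$ as the pair $(\lambda,\mu)$ \emph{on the line $s$}. Let $G_0$ consist of
\begin{itemize}[nosep]
\item $(0,1)$ and $(1,1)$ on every line $s\in[0,1]$;
\item $(1,\lambda_m)$ and $(\lambda_m,\lambda_m)$ on the lines $q_m,s_{m,1},s_{m,2},\dots$;
\item $(-\rho_{m,k},1)$ on the line $s_{m,k}$.
\end{itemize}
This set is compact. Let $Q_{m,k}$ be the set of all $s$ such that some $(x,y)\in G_0$ on the line $s$ satisfies $x\le p_\alpha$ for some $\alpha\in[0,1]\smallsetminus J_{m,k}$. Then $Q_{m,k}$ is compact, contains $[0,1]\smallsetminus J_{m,k}$, and omits $s_{m,k}$. By (a), the point $r_{m,k}:=[s_{m,k},\lambda_m,0]$ is outside the closed set
\begin{equation}\label{e:shadow}
\{[s,2,0]\mid s\in Q_{m,k}\}-K.
\end{equation}
So there is a zigzag $\Gamma_{m,k}$ of weight at least $k$ whose points lie in $(r_{m,k}-\inte K)\cap(o_m+\inte K)$, avoid \eqref{e:shadow}, and differ from $r_{m,k}$ by less than $2^{-m-k-4}$ in each of $s,\lambda,\varepsilon$. Set $\Gamma_m:=\{(o_m,o_m)\}\cup\bigcup_k\Gamma_{m,k}$ and $\Gamma:=\bigcup_m\Gamma_m$. Translating the zigzags slightly, one after another, we arrange that distinct pairs of $\Gamma$ have distinct depths. All accumulation points of $\Gamma$ belong to $G_0$. Therefore
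\[
G:=\{(p_\alpha,p_\alpha)\mid\alpha\in[0,1]\}\cup G_0\cup\Gamma
\]
is compact, and all its steps have weights in some interval $[-M,M]$.

\textbf{Step 3: $G$ is $c$-path bounded.}
Consider paths without steps $z\to z$. By (a) and (b), such a path has three consecutive parts, each possibly empty: a single pair $(p_\alpha,p_\alpha)$, a part in $G_0$ on a single line $s$, and a part in $\Gamma$ with strictly increasing depths. The times of the points of $\Gamma_m$ differ from $\lambda_m$ by at most $3\cdot2^{-m-4}$. Hence there is no step from $(p_\alpha,p_\alpha)$ into $\Gamma$, and $m$ does not decrease along the third part.

The weight of the second part is uniformly bounded above. In the Lorentzian case it is $0$. In the quadratic case, the pairs $(\lambda,\mu)$ on one line form a monotone, hence cyclically monotone, subset of $[-1,2]^2$, and we obtain the bound by closing the path with one unconstrained step.

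Now fix both endpoints, with the last one in $\Gamma_n$. If the path starts outside $\Gamma$, then it enters $\Gamma$ at some $(o_m,o_m)$ or in some $\Gamma_{m,k}$, where $m\le n$. In the latter case $s\notin Q_{m,k}$. So $s\in J_{m,k}$, and $\alpha\in J_{m,k}$ if the first part is present. Thus the starting point allows at most one $k$ for each $m$, and there are finitely many possible entry points. Only finitely many pairs of $G$ exceed a given positive depth. Hence, wherever the path starts, there are finitely many possible third parts, and $F<+\infty$.

\textbf{Step 4: $G$ is not $c$-potentiable.}
Suppose that $f$ is a $c$-antiderivative. For $\alpha\in I_{m,k}$, there is a path from $(p_\alpha,p_\alpha)$ through $(-\rho_{m,k},1)$ and $(1,\lambda_m)$ on the line $s_{m,k}$, then along $\Gamma_{m,k}$, and on to $(o_m,o_m)$. So $f(p_\alpha,p_\alpha)\ge f(o_m,o_m)+k-4M$. Every open subinterval of $[0,1]$ contains $I_{m,k}$ for some $m$ and all large $k$. Hence each set $\{\alpha\mid f(p_\alpha,p_\alpha)\le N\}$ is nowhere dense, contradicting Baire's theorem.
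\end{proof}

\begin{corollary}\label{c:threshold}
Let $c$ be $c_d$ or a Lorentzian cost on $d$-dimensional Minkowski spacetime. If $d\le2$, then all bounded $c$-path bounded sets are $c$-potentiable. If $d\ge3$, then some compact one is not.
\end{corollary}
\begin{proof}
In null coordinates, the causal order of the Minkowski plane is the coordinatewise order, so Theorem~\ref{t:plane} applies. For $d\ge3$, add zero coordinates in Proposition~\ref{p:counter}.
\end{proof}

\section{$c$-antiderivatives of sequentially $c$-path bounded sets}\label{s:seq}

\subsection{Lorentzian and relativistic costs}

\begin{theorem}\label{t:lorentz}
Suppose that $X,Y$ are Polish, $D$ is closed, $c|_D$ is continuous and nonpositive, and $c=0$ on $D\smallsetminus\inte D$. Then an analytic set $G$ is $c$-potentiable if and only if it is sequentially $c$-path bounded.
\end{theorem}
\begin{proof}
Necessity is \eqref{e:chain}. For sufficiency, cover $\inte D$ by countably many gates and take $a,b\ge0$ from Proposition~\ref{p:gates}. A path that passes through no gate has $c(x_{k+1},y_k)=0$ for all $k$, so its weight is nonpositive. Thus $a,b$ dominate $F$, and Lemma~\ref{l:dom} applies.
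\end{proof}

\begin{example}
The relativistic heat cost satisfies these hypotheses. So do the Lorentzian costs: in a globally hyperbolic spacetime the causal relation is closed, and the time separation, extended by $0$ outside this relation, is finite and continuous.
\end{example}

\subsection{Ordered costs on $\RR^3$}

For $c_3$, paths along the boundary of $D$ can have positive weight, and we must locate them. In this subsection, we assume that
\[
\boxed{\;X=Y=\RR^3,\qquad D=\{x\le y\},\qquad c|_D\text{ is continuous}.\;}
\]
Write $[p,q]:=\{r\mid p\le r\le q\}$. A set is \emph{order convex} if it contains $[p,q]$ whenever it contains $p$ and $q$. A path \emph{visits} the points of its boxes $[x_k,y_k]$ and $[x_{k+1},y_k]$. By repeating $z_k$, which does not change the weight, we may always assume that a given visit is of the second kind.

We say that $a,b\colon G\to\RR$ \emph{control} $R\subseteq\RR^3$ if every path from $z$ to $z'$ that visits a point of $R$ has weight at most $a(z)+b(z')$. Subsets and finite unions of controlled sets are controlled.

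\begin{lemma}\label{l:control}
Let $G$ be analytic and sequentially $c$-path bounded.
\begin{enumerate}[(i)]
\item Every countable set is controlled.
\item If $R$ is controlled, then there is a countable family $\mathcal S$ of order convex sets, all disjoint from $R$, such that $\RR^3\smallsetminus\bigcup\mathcal S$ is controlled.
\end{enumerate}
\end{lemma}
\begin{proof}
Cover $D$ by open sets $U_i\times V_i$, $i\in\NN$, such that $m_i\le c\le m_i+1$ on $D\cap(U_i\times V_i)$.

(i): Apply Proposition~\ref{p:gates} to the gates $\{x\in U_i\mid x\le r\}\times\{y\in V_i\mid y\ge r\}$, with $r$ in the given set.

(ii): Let $a,b$ control $R$. With $z$, $z'$, $w=(x,y)$ and $w'=(x',y')$ ranging over $G$, set
\begin{align*}
u_i(r)&:=\sup\{F(z,w)+c(w)-m_i-a(z)\mid y\in V_i,\ y\ge r\},\\
v_i(r)&:=\sup\{F(w',z')-b(z')\mid x'\in U_i,\ x'\le r\}.
\end{align*}
Since $u_i$ is decreasing and $v_i$ is increasing, the sets $S_{i,\rho}:=\{u_i>\rho+1\}\cap\{v_i>-\rho\}$, $\rho\in\QQ$, are order convex. If $r\in S_{i,\rho}$, then concatenation through a step $w\to w'$ gives a path that visits $r$ and has weight greater than $a(z)+b(z')$. So $r\notin R$. Conversely, if a path of weight greater than $a(z)+b(z')+1$ visits $r$, then $-v_i(r)<u_i(r)-1$ for some $i$, and $r$ lies in some $S_{i,\rho}$. Thus $a+1$ and $b$ control the complement of $\bigcup_{i,\rho}S_{i,\rho}$.
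\end{proof}

\begin{theorem}\label{t:three}
An analytic set $G$ is $c$-potentiable if and only if it is sequentially $c$-path bounded.
\end{theorem}
\begin{proof}
Let $G$ be sequentially $c$-path bounded. We show that $F$ is dominated.

\textbf{Step 1: The set $\Lambda$ of points with at least two rational coordinates is controlled.}
The set $\Lambda$ is a countable union of axis-parallel lines, and an order convex set disjoint from $\QQ^3$ meets each of them at most once. Applying Lemma~\ref{l:control} to $\QQ^3$, we see that $\Lambda$ is the union of a controlled set and a countable set. Hence it is controlled.

\textbf{Step 2: An equivalence relation.}
Take $\mathcal S$ from Lemma~\ref{l:control}(ii) for $R=\Lambda$, and let $a,b$ control $\RR^3\smallsetminus\bigcup\mathcal S$. Let $S\in\mathcal S$, $i\in\{1,2,3\}$ and $s\in\QQ$. Two distinct points of $\{r\in S\mid r^i=s\}$ cannot agree in a second coordinate, since the segment joining them would lie in $S$ and meet $\Lambda$. So this set is the graph of a partial injection between the two remaining coordinates. These countably many partial injections generate an equivalence relation on $\RR$ with countable classes. For each class $\kappa$, choose $a_\kappa,b_\kappa$ that control the countable set $(\kappa\cup\QQ)^3$.

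\textbf{Step 3: The remaining paths.}
Consider a path from $z=z_1$ to $z'=z_{N+1}$ whose weight exceeds both $0$ and $a(z)+b(z')$. Its boxes
\[
[x_1,y_1],\ [x_2,y_1],\ [x_2,y_2],\ \dots,\ [x_{N+1},y_N]
\]
lie in $\bigcup\mathcal S$, so they avoid $\Lambda$. Hence each is a point or an axis-parallel segment. At least one is a segment, because the weight is nonzero. The segments form a polygonal line from $x_1$ to $x_{N+1}$.

Each segment contains a point whose varying coordinate is rational, so its two constant coordinates are equivalent. Since \emph{any two $2$-element subsets of $\{1,2,3\}$ intersect}, consecutive segments share a constant coordinate. Therefore the constant coordinates of all segments belong to one class $\kappa$. The path visits $(\kappa\cup\QQ)^3$, so its weight is at most $a_\kappa(z)+b_\kappa(z')$. Moreover, $\kappa$ contains a coordinate of $x_1$ and a coordinate of $x_{N+1}$.

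For $z=(x,y)$, let $a^*(z)$ be the maximum of $0$, $a(z)$ and the numbers $a_\kappa(z)$, where $\kappa$ runs through the classes of $x^1,x^2,x^3$. Define $b^*$ likewise. Then $a^*,b^*$ dominate $F$, and Lemma~\ref{l:dom} applies.
\end{proof}

\section{Undecidability of $c$-potentiability in $\RR^4$}\label{s:four}

We first express the countability of a coanalytic set as a coloring problem. We then convert this problem into a domination problem, into a system of inequalities on a compact graph, and finally into the existence of a potential for $c_4$.

\subsection{A coloring problem}

Let $\CC:=\{0,1\}^\NN$, and let $Z\subseteq\CC$ be coanalytic.

\begin{fact}[Lusin--Sierpi\'nski]
There is a continuous map $r\mapsto{<_r}$ from $\CC$ to the strict linear orders on $\NN$, viewed as elements of $\{0,1\}^{\NN\times\NN}$, such that $r\in Z$ if and only if $<_r$ is a well-order.
\end{fact}
\begin{proof}
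See \cite[Sections~27.C and~32.B]{Kechris}.
\end{proof}

For $q,q'\in\CC$, write $q\preccurlyeq q'$ if there are integers $j\ge1$ and $k\ge0$ with $q(i)=q'(ji+k)$ for all $i$. This is a $\sigma$-compact preorder, and each point has only countably many predecessors. Every sequence $(q_n)$ has an upper bound $q'$: put $q'(2^n(2i+1)):=q_n(i)$. Call $Q\subseteq\CC$ \emph{cofinal} if every point of $\CC$ has an upper bound in $Q$. Then
\begin{equation}\label{e:cof}
\text{if $Q$ is cofinal and $T\subseteq\CC$ is countable, then $Q\smallsetminus T$ contains an upper bound of $T$.}
\end{equation}
Indeed, some $q$ precedes no element of $T$, and any upper bound of $T\cup\{q\}$ in $Q$ will do.

\begin{definition}[interlaced sequences]
Set $\Xi:=\CC\times\CC^\NN$. A finite or infinite sequence $\xi_k=(r_k,p_k)$, $k=0,1,\dots$, in $\Xi$ is \emph{interlaced} if the following hold whenever $k<k'$:
\begin{enumerate}[(a)]
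\item $r_k\ne r_{k'}$;
\item $p_k(l)\ne p_{k'}(l)$ for all $l\le k$;
\item $p_{k'}(l)\preccurlyeq p_k(m)$ for all $l,m\le k$ with $l<_{r_k}m$.
\end{enumerate}
A \emph{good coloring} is a map $\chi\colon\Xi\to\NN$ that takes each value only finitely often along every infinite interlaced sequence.
\end{definition}

Condition (c) is an infinite version of the interlacing of tuples of ordinals in the graphs of Erd\H os and Rado \cite{ER}. A descending sequence in $<_r$ will let us destroy the pattern by coloring, while a well-order will let us build it by recursion.

\begin{proposition}\label{p:color}
A good coloring exists if and only if $Z$ is countable.
\end{proposition}
\begin{proof}
``$\Leftarrow$'': Fix a well-order $\trianglelefteq$ of $\CC$, and let $\lambda(q)$ be the $\trianglelefteq$-least $q'$ with $q\preccurlyeq q'$. Then $q\preccurlyeq q'$ implies $\lambda(q)\trianglelefteq\lambda(q')$. Enumerate the predecessors of every point, and let $\iota(q)\in\NN$ be the index of $q$ among those of $\lambda(q)$. Thus $\lambda(q)$ and $\iota(q)$ determine $q$.

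If $r\in Z$, give $(r,p)$ the color $r$. If $r\notin Z$, then $\lambda\circ p$ cannot be strictly increasing with respect to $<_r$. Choose $l<_rm$ with $\lambda(p(m))\trianglelefteq\lambda(p(l))$, and give $(r,p)$ the color $(l,m,\iota(p(l)))$. We have used countably many colors.

Consider an interlaced sequence. By (a), a color of the first kind occurs at most once. Suppose that $(l,m,i)$ occurs infinitely often. If it occurs at $k$ and $k'$, where $\max\{l,m\}\le k<k'$, then (c) gives
\[
\lambda(p_{k'}(l))\trianglelefteq\lambda(p_k(m))\trianglelefteq\lambda(p_k(l)).
\]
So $\lambda(p_k(l))$ is eventually constant along these indices. As $\iota(p_k(l))=i$, so is $p_k(l)$. This contradicts (b).

``$\Rightarrow$'': Let $Z$ be uncountable and let $\chi\colon\Xi\to\NN$ be arbitrary. We construct a monochromatic infinite interlaced sequence.

Define \emph{large} subsets of $\CC^n$ by induction. A subset of the singleton $\CC^0$ is large if it is nonempty. A set $A\subseteq\CC^{n+1}$ is large if the set of all $q$ for which the section $\{s\in\CC^n\mid(q,s)\in A\}$ is large is cofinal. If $A$ is not large, then it has a \emph{threshold}, i.e., a point $q_0$ such that no section at $q\succcurlyeq q_0$ is large. For $r\in Z$ and $N,k\in\NN$, list $\{0,\dots,k\}$ as $l_0<_r\dots<_rl_k$ and set
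\[
A(r,N,k):=\{(p(l_0),\dots,p(l_k))\mid\chi(r,p)=N\}.
\]

\textbf{Step 1: For each $r\in Z$, there is $N$ such that $A(r,N,k)$ is large for all $k$.}
Otherwise, for each $N$ choose $k_N$ such that $A(r,N,k_N)$ is not large. We define $p(m)$ by recursion along the well-order $<_r$, so that for every $N$ the section of $A(r,N,k_N)$ at the coordinates already chosen is not large. At stage $m$, it suffices to take an upper bound of the thresholds of the current sections for all $N$ with $m\le k_N$. Limit stages cause no difficulty, since each $N$ involves finitely many coordinates. In the end, each section is the empty subset of $\CC^0$. Hence $\chi(r,p)\ne N$ for every $N$, which is absurd.

\textbf{Step 2: The sequence.}
One $N$ serves in Step~1 for an uncountable subset of $Z$. This subset contains a point $r$ and distinct points $r_k\to r$. Passing to a subsequence, we assume that $<_{r_k}$ and $<_r$ agree on $\{0,\dots,k\}$.

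Well-order the pairs $(m,k)$ with $m\le k$ lexicographically, using $<_r$ for $m$ and the usual order for $k$. We choose the points $p_k(m)$ in this order, keeping the section of each $A(r_k,N,k)$ at its chosen coordinates large. At each stage the admissible values form a cofinal set. By \eqref{e:cof}, we can take $p_k(m)$ to be an upper bound of all previously chosen points and different from all of them.

In the end, each $(p_k(0),\dots,p_k(k))$ extends to some $p_k\in\CC^\NN$ with $\chi(r_k,p_k)=N$. Conditions (a) and (b) hold by construction. In the situation of (c) we have $l<_rm$, so $p_{k'}(l)$ was chosen before $p_k(m)$, and (c) holds too.
\end{proof}

\subsection{From colorings to compact graphs}

\begin{lemma}\label{l:kernel}
There is a countably dominated function $H\colon\CC\times\CC\to\NN$ such that $\{H=m\}$ is $\sigma$-compact for every $m\ge1$, and $H$ is dominated if and only if $Z$ is countable.
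\end{lemma}
\begin{proof}
For $u\in\CC$, let $\#u$ be the index of the first $1$ in $u$, or $0$ if there is none. The map $\#\colon\CC\to\NN$ is onto and has compact fibers. We define $H$ on $A\times B$, where $A:=\CC\times\Xi^\NN$ and $B:=\Xi\times\CC^\NN$ are copies of $\CC$. For $\alpha=(u,(\xi_k)_k)$ and $\beta=(\xi,(\gamma_n)_n)$, set
\[
H(\alpha,\beta):=\begin{cases}\min\{k,\#\gamma_{\#u}\},&\text{if $\xi=\xi_k$ and $(\xi_0,\dots,\xi_k)$ is interlaced;}\\0,&\text{if there is no such $k$.}\end{cases}
\]
By (a), there is at most one such $k$. The interlaced sequences of a given finite length form a $\sigma$-compact set, so $\{H=m\}$ is $\sigma$-compact for $m\ge1$.

Every $H(\cdot,\beta)$ is bounded on each $A_n:=\{\alpha\mid\#u=n\}$. If $B_0$ is countable, then Lemma~\ref{l:two}, with $B_0$ covered by singletons, shows that $H$ is dominated on $A\times B_0$. If $A_0$ is countable, then only countably many points $\xi$ occur in its elements. For $\alpha\in A_0$, the function $H(\alpha,\cdot)$ is bounded on each corresponding set $\{\xi\}\times\CC^\NN$ and vanishes off their union. So $H$ is dominated on $A_0\times B$ as well.

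Let $\chi$ be a good coloring. Then every $H(\alpha,\cdot)$ is bounded on each $B_n:=\{\beta\mid\chi(\xi)=n\}$. Indeed, only finitely many $k$ contribute, whether or not the whole sequence $(\xi_k)_k$ is interlaced. By Lemma~\ref{l:two}, $H$ is dominated.

Conversely, let $a,b$ dominate $H$. For each $\xi$, there is $n=:\chi(\xi)$ such that $\#\gamma_n$ is unbounded on $\{\gamma\mid b(\xi,\gamma)\le n\}$. Otherwise, a sequence $\gamma$ exceeding all these bounds would satisfy $b(\xi,\gamma)>n$ for every $n$. Now let $(\xi_k)_k$ be interlaced, fix $n$, and take $\alpha=(u,(\xi_k)_k)$ with $\#u=n$. If $\chi(\xi_k)=n$, then there is $\gamma$ with $\#\gamma_n\ge k$ and $b(\xi_k,\gamma)\le n$. This gives $k=H(\alpha,(\xi_k,\gamma))\le a(\alpha)+n$. So $\chi$ is good, and Proposition~\ref{p:color} completes the proof.
\end{proof}

A \emph{compact graph} consists of a nonempty zero-dimensional compact metrizable space $V$, a compact set $E\subseteq V\times V$ of edges $e=(e^-,e^+)$ with $e^-\ne e^+$, and a continuous weight $w\colon E\to\RR$. A \emph{solution} is a function $\phi\colon V\to\RR$ with
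\[
(\forall e\in E)\quad w(e)\le\phi(e^-)-\phi(e^+).
\]
Let $W(v,v')$ be the supremum of the weights of the directed walks from $v$ to $v'$, where walks of length zero are allowed.

\begin{lemma}\label{l:graph}
There is a compact graph for which $W$ is countably dominated and which has a solution if and only if $Z$ is countable.
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{l:kernel}. Write $\{H\ge1\}=\bigcup_{n\in\NN}E_n$, where $E_n$ is compact and $H$ equals a constant $t_n$ on $E_n$. Inserting empty sets with suitable real constants, we arrange that $t_0=0$ and $t_{n+1}-t_n\to0$.

Compactify $\NN$ to $\overline\NN:=\NN\cup\{\infty_0,\infty_1\}$, with $2n\to\infty_0$ and $2n+1\to\infty_1$. The map $n\mapsto n+1$ extends continuously and exchanges the two new points. Put $E_{\infty_0}:=E_{\infty_1}:=\CC\times\CC$ and $V:=\{+,-\}\times\CC\times\overline\NN$. The edges are
\begin{align*}
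(+,\alpha,n)&\to(+,\alpha,n+1),&&\text{of weight $t_{n+1}-t_n$, or $0$ if $n\notin\NN$;}\\
(+,\alpha,n)&\to(-,\beta,n)\quad\text{for }(\alpha,\beta)\in E_n,&&\text{of weight $0$;}\\
(-,\beta,n+1)&\to(-,\beta,n),&&\text{of weight $0$.}
\end{align*}
This is a compact graph, and no edge joins a finite level to an infinite one.

Set $\phi_0(+,\alpha,n):=-t_n$ for $n\in\NN$, and $\phi_0:=0$ elsewhere. Then $w(e)=\phi_0(e^-)-\phi_0(e^+)$, except on edges of the second kind at a finite level, where $w(e)$ is larger by $t_n=H(\alpha,\beta)$. A walk uses at most one such edge. If $\pi\colon V\to\CC$ is the projection, then
\[
W(v,v')\le\phi_0(v)-\phi_0(v')+H(\pi v,\pi v'),
\]
so $W$ is countably dominated.

If $a,b$ dominate $H$, then a solution is given by $\phi(+,\alpha,n):=a(\alpha)-t_n$ and $\phi(-,\beta,n):=-b(\beta)$ at the finite levels, and $\phi:=0$ at the infinite ones. Conversely, if $H(\alpha,\beta)\ge1$, then there is a walk of weight $H(\alpha,\beta)$ from $(+,\alpha,0)$ to $(-,\beta,0)$. So any solution satisfies $H(\alpha,\beta)\le|\phi(+,\alpha,0)|+|\phi(-,\beta,0)|$ everywhere.
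\end{proof}

\subsection{From compact graphs to the ordered quadratic cost}

In $\RR^4$ there are two disjoint pairs of coordinates, so the argument of Theorem~\ref{t:three} breaks down. We use one pair to record vertices and the other to record edges.

\begin{proposition}\label{p:embed}
Let $c=c_4$. For every compact graph, there is a compact set $G\subseteq D$ that is $c$-potentiable if and only if the graph has a solution. If $W$ is countably dominated, then $G$ is sequentially $c$-path bounded.
\end{proposition}
\begin{proof}
Identify each of the zero-dimensional compact spaces $V$ and $E$ with a subset of $[0,1]$. The function $\sigma(e):=w(e)/(e^+-e^-)$ is continuous on $E$. Choose an integer $R$ with $R\ge1+|\sigma|$ on $E$, and set
\[
x(s,t):=(s,-s,t,-t),\qquad y_v:=(v,-v,1,1),\qquad\widehat y_e:=(R+\sigma(e),R,e,-e).
\]
For $s\in[0,1]$ and $t\in[-1,1]$, we have
\[
x(s,t)\le y_v\;\Leftrightarrow\;s=v,\qquad\qquad x(s,t)\le\widehat y_e\;\Leftrightarrow\;t=e.
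\]
Let $G$ be the compact subset of $D$ consisting of the points
\[
z_v:=(x(v,-1),y_v),\qquad z_e^-:=(x(e^-,e),\widehat y_e),\qquad z_e^+:=(x(e^+,e),y_{e^+})\qquad(v\in V,\ e\in E).
\]
For $z=(x,y)\in G$, set $\nu(z):=x^1\in V$ and $g(z):=\frac12\|x\|^2$. A step $z\to z'$ has weight $g(z)-g(z')+\langle x'-x,y\rangle$. The steps are as follows.
\begin{itemize}[nosep]
\item If $y=y_v$, then $z\to z'$ if and only if $\nu(z')=\nu(z)$. In this case $\langle x'-x,y\rangle=0$.
\item If $z=z_e^-$, then $z\to z'$ if and only if $z'\in\{z,z_e^+\}$. For $z'=z_e^+$, we get $\langle x'-x,y\rangle=(e^+-e^-)\sigma(e)=w(e)$.
\end{itemize}
Hence $F(z,z')\le g(z)-g(z')+W(\nu(z),\nu(z'))$, which gives the last assertion. If $\phi$ is a solution, then $g+\phi\circ\nu$ is a $c$-antiderivative. If $f$ is a $c$-antiderivative, then the paths $z_{e^-}\to z_e^-\to z_e^+\to z_{e^+}$ show that $\phi(v):=f(z_v)-g(z_v)$ is a solution.
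\end{proof}

\begin{theorem}\label{t:main}
Let $c=c_d$ with $d\ge4$, and let $Z\subseteq\CC$ be coanalytic. Then there is a compact, sequentially $c$-path bounded set $G_Z$ such that
\[
\text{$G_Z$ is $c$-potentiable}\;\Leftrightarrow\;\text{$Z$ is countable}.
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{l:graph} with Proposition~\ref{p:embed}, adding zero coordinates if $d>4$.
\end{proof}

The choice $Z=\CC$ shows, in ZFC, that Theorem~\ref{t:three} fails in $\RR^4$. For the next result, $\mathbf L$ denotes G\"odel's constructible universe.

\begin{corollary}[undecidability]\label{c:ind}
Let $c=c_d$ with $d\ge4$. There is an explicitly defined compact set $G$ for which ZFC proves that $G$ is $c$-path bounded and that
\[
\text{$G$ is $c$-potentiable}\;\Leftrightarrow\;\text{$\CC\cap\mathbf L$ is countable}.
\]
If ZFC is consistent, then it neither proves nor refutes that $G$ has a $c$-potential.
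\end{corollary}
\begin{proof}
The set $\CC\cap\mathbf L$ is $\Sigma^1_2$. By the Kond\^o--Addison uniformization theorem, it is provably in bijection with a parameter-free $\Pi^1_1$ set $Z\subseteq\CC$; see \cite[Chapter~25]{Jech}. Let $G:=G_Z$. The set $\CC\cap\mathbf L$ is uncountable in $\mathbf L$. It is countable in the forcing extension of $\mathbf L$ that collapses $\aleph_1$ \cite[Chapter~15]{Jech}.
\end{proof}

\begin{remark}
No set theory is hidden in the definition of this $G$. The map $r\mapsto{<_r}$ is computable, the compact sets $E_n$ can be listed effectively, and the remaining steps are given by formulas. So the list of rational balls that miss $G$ is arithmetical, and forcing does not change it. The set $G$ has no potential under the axiom of constructibility. It has one if there is a measurable cardinal, since $\CC\cap\mathbf L$ is then countable \cite[Chapter~18]{Jech}.
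\end{remark}

\begin{remark}[four is the least dimension]\label{r:abs}
Let $c=c_d$ and let $G$ be compact. Then $G$ fails to be sequentially $c$-path bounded precisely when, for some sequence $(h_j)$ in $G$, the analytic set
\[
\{u\in\NN^\NN\mid(\exists z\in G)(\forall j)\ u_j<1+\max\{0,F(z,h_j)\}\},
\]
or its analogue with $F(h_j,z)$, lies in no $\sigma$-compact set. This is a $\Sigma^1_1$ condition on a code for $G$ \cite{Kechris77}, so it is invariant under forcing. By Theorem~\ref{t:three}, forcing cannot change the $c_d$-potentiability of a compact set if $d\le3$.
\end{remark}

\begin{remark}[compact domains]
View the vertex set of Lemma~\ref{l:graph} as a subset of $X=Y=[0,1]$. Set $c(x,x):=0$, $c(e^+,e^-):=-w(e)$ for $e\in E$, and $c:=+\infty$ elsewhere. Then $D$ is compact, $c|_D$ is continuous, and the diagonal is $c$-path bounded. The diagonal is $c$-potentiable if and only if $Z$ is countable. So, with ``compact'' in place of ``open'' in Fact~\ref{f:known}(iii), there are undecidable instances already on the unit square.
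\end{remark}

\section{Future work}\label{s:future}

Three questions remain open here. First, does the positive part of Corollary~\ref{c:threshold} hold for unbounded sets? Our proof uses a uniform bound on the weights of the steps. Second, does Theorem~\ref{t:three} extend from the orthant to every closed convex constraint in $\RR^3$? Third, the undecidable set of Corollary~\ref{c:ind} acquires a potential under large cardinal axioms. Is there a compact set whose $c$-potentiability is equivalent to the continuum hypothesis, which those axioms do not decide?

\begin{thebibliography}{99}\small
\bibitem{ASW} S. Artstein-Avidan, S. Sadovsky, and K. Wyczesany, A Rockafellar-type theorem for non-traditional costs, \emph{Adv. Math.} 395 (2022), 108157.
\bibitem{ASWfix} S. Artstein-Avidan, S. Sadovsky, and K. Wyczesany, Corrigendum to ``A Rockafellar-type theorem for non-traditional costs'', \emph{Adv. Math.} 469 (2025), 110227.
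\bibitem{BBG} S. Bartz, H. H. Bauschke, and Y. Gao, On the equivalence of $c$-potentiability and $c$-path boundedness in the sense of Artstein-Avidan, Sadovsky, and Wyczesany, arXiv:2510.05550, version of August 2026.
\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch, and W. Schachermayer, Optimal and better transport plans, \emph{J. Funct. Anal.} 256 (2009), 1907--1927.
\bibitem{BP} J. Bertrand and M. Puel, The optimal mass transport problem for relativistic costs, \emph{Calc. Var. Partial Differential Equations} 46 (2013), 353--374.
\bibitem{Brenier} Y. Brenier, Extended Monge--Kantorovich theory, in \emph{Optimal Transportation and Applications}, Lecture Notes in Math. 1813, Springer, 2003, 91--121.
\bibitem{ER} P. Erd\H os and R. Rado, A construction of graphs without triangles having pre-assigned order and chromatic number, \emph{J. London Math. Soc.} 35 (1960), 445--448.
\bibitem{Jech} T. Jech, \emph{Set Theory}, third millennium edition, Springer, 2003.
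\bibitem{JS} C. Jimenez and F. Santambrogio, Optimal transportation for a quadratic cost with convex constraints and applications, \emph{J. Math. Pures Appl.} 98 (2012), 103--113.
\bibitem{Kechris77} A. S. Kechris, On a notion of smallness for subsets of the Baire space, \emph{Trans. Amer. Math. Soc.} 229 (1977), 191--207.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KS} M. Kell and S. Suhr, On the existence of dual solutions for Lorentzian cost functions, arXiv:1808.04393.
\bibitem{McCann} R. J. McCann, Displacement convexity of Boltzmann's entropy characterizes the strong energy condition from general relativity, \emph{Camb. J. Math.} 8 (2020), 609--681.
\bibitem{NW} M. Nutz and R. Wang, The directional optimal transport, arXiv:2002.08717.
\bibitem{Rochet} J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, \emph{J. Math. Econom.} 16 (1987), 191--200.
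\bibitem{Rock} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966), 497--510.
\bibitem{Rusch} L. R\"uschendorf, On $c$-optimal random variables, \emph{Statist. Probab. Lett.} 27 (1996), 267--270.
\bibitem{Tod} S. Todor\v cevi\'c, Analytic gaps, \emph{Fund. Math.} 150 (1996), 55--66.
\end{thebibliography}

\end{document}
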